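# Beyond Finite Horizons: The Lyapunov Spectrum of Multi-Pass SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the bulk Lyapunov spectrum of multi-pass SGD along its nonlinear training trajectory, for single-index losses on Gaussian data with sample size proportional to the dimension $d$. Samples are visited at Poisson times. The step size is arbitrary, the loss need not be convex, and no noise is injected. Our main result is a volume-growth law that is uniform in time: every tangent subspace expands at the largest rate available in its dimension, up to $o(d)$ per epoch. The long-time and high-dimensional limits therefore commute across the bulk of the spectrum. The limiting spectrum is that of a product of free Poisson variables, and it depends on training only through the law of the curvature seen by one sample. Its upper edge decides exactly whether training is extensively chaotic. For ridge logistic regression at large aspect ratio we obtain an explicit formula and prove that extensive chaos occurs, although the objective is strongly convex.

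## 1. Introduction

The sensitivity of SGD to its initial condition is described by a product

$$\Phi_t=\prod_{m:\,t_m\le t}\big(I-b_m\,x_{i_m}x_{i_m}^\top\big),$$

where $i_m$ is the sample used at time $t_m$ and $b_m$ is the step size times the current curvature of its loss. The Lyapunov exponents of this product are defined by letting $t\to\infty$ in fixed dimension. Chemnitz & Engel (2025) showed that, at a fixed minimum, the top exponent decides stability. The mean-square analogue was computed by Mulayoff & Michaeli (2024). Dynamical mean-field theory (DMFT) takes the other limit, $d\to\infty$ at fixed $t$ (Gerbelot et al., 2024; Fan & Wang, 2026).

The manuscript *Beyond the Hessian Edge* (Anonymous) proposed to study $\Phi_t$ during training through the growth of $q$-dimensional tangent volumes. It keeps $q$ fixed, sends $d\to\infty$, and defines a stochastic edge by then sending $t\to\infty$. This leaves open whether limits taken in that order describe the Lyapunov exponents of the algorithm. Submultiplicativity gives one inequality. The other requires that the expansion in one time window is not undone in the next. Here successive windows reuse the same data, and their curvatures depend on the whole past.

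This paper proves the missing inequality for $q$ proportional to $d$. Theorem 3.1 shows that all $q$-dimensional subspaces grow at essentially the maximal rate, on arbitrarily long horizons. Theorem 3.4 identifies the resulting Lyapunov spectrum and its edge. Section 4 treats frozen minima and logistic regression.

The large-volume limit of Lyapunov spectra was studied by Ruelle (1982), and the order of the limits by Sinai (1996). For independent factors, see Newman (1986), Isopi & Newman (1992), Kargin (2008) and Akemann et al. (2014). For random recurrent networks, the spectrum was computed numerically by Engelken et al. (2023) and derived through cavity calculations by Clark (2026) and Wang & Dai (2026). We know of no earlier theorem of this kind for multi-pass SGD, even for least squares.

We take the question from Anonymous but use none of its theorems. Its closure has no memory kernel. In the linear case its equation (342) gives a single exponential, whereas $\mathbb E\Phi_t=e^{-\eta tX^\top X}$ gives a Marchenko–Pastur mixture.

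Section 2 defines the cocycle, Sections 3 and 4 state the results, and Section 5 outlines the proofs, which are given in the appendices.

## 2. Problem Setting and Training-Time Cocycle

**Assumption 2.1** (Proportional regime). The rows $x_i$ of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(0,I/d)$, and $n/d\to\phi\in(0,\infty)\setminus\{1\}$. The labels $Y_i$ lie in a fixed finite set and may depend arbitrarily on $X$. For each label $y$, the function $f=\partial_\xi\ell(\cdot\,;y)$ is real-analytic, nonconstant and nowhere zero. The functions $f,f',f''$ are bounded, and $f'(\xi)\to0$ as $|\xi|\to\infty$.

Examples are the logistic loss and the nonconvex losses $1/(1+e^{y\xi})$ and $(y-\tanh\xi)^2$, with $y=\pm1$. Write $f_i=\partial_\xi\ell(\cdot\,;Y_i)$. Fix any step size $\eta>0$ and weight decay $\rho>0$. With independent unit-rate Poisson clocks $N_i$, single-sample SGD in epoch time is

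$$d\theta_t=-\rho\,\theta_t\,dt-\eta\sum_{i=1}^n x_i\,f_i(x_i^\top\theta_{t-})\,dN_i(t).\tag{1}$$

Unless stated otherwise, probabilities are conditional on the data.

**Definition 2.2** (Cocycle). The $m$-th *visit* has time $t_m$, sample $i_m$ and *mark* $b_m=\eta f'_{i_m}(x_{i_m}^\top\theta_{t_m-})$. Set

$$\Phi_{s,t}=\prod_{s<t_m\le t}J_m,\qquad J_m=I-b_mx_{i_m}x_{i_m}^\top,\qquad \Phi_t=\Phi_{0,t},$$

with later factors on the left. The Jacobian of (1) is $e^{-\rho t}\Phi_t$. Since $\Phi_t$ is the identity on $\ker X$, we restrict it to the row space $\mathcal E$ of $X$. Put $s_*=\min(1,\phi)=\lim\dim\mathcal E/d$.

**Definition 2.3** (Volume growth). Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For a $q$-dimensional subspace $V$, let $\operatorname{vol}_V(M)$ be the product of the singular values of $M|_V$. Its maximum over $V$ is $\|\wedge^qM\|=\sigma_1(M)\cdots\sigma_q(M)$.

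A law of $\theta$ is *regular* if $\mathbb E(|\theta|^2/d-R)_+^2\le C_0/d$, where $R$ is any sufficiently large fixed constant and $C_0$ comes from Lemma A.1. Stationary laws exist and are all regular. An ergodic stationary law has Oseledets exponents $\lambda_1\ge\lambda_2\ge\cdots$, characterized by

$$\sum_{k\le q}(\lambda_k+\rho)=\lim_{t\to\infty}\frac1t\log\|\wedge^q\Phi_t\|\quad\text{almost surely and in }L^1.$$

## 3. Main Results

Throughout, $X$ belongs to an event $\Omega_d$ with $\mathbb P(\Omega_d)\to1$, specified in Appendix A.

**Theorem 3.1** (Volume-growth law, uniform in time). *For every $\varepsilon>0$ there are $T_0,d_0$ with the following property. Let $d\ge d_0$ and $X\in\Omega_d$, with any labels. Let $V\subset\mathcal E$ have any dimension $q$. Suppose that $(\theta_0,V)$ is independent of the clocks and that $\theta_0$ has a regular law. Then*

$$0\le\mathbb E\big[\log\|\wedge^q\Phi_t\|-\log\operatorname{vol}_V(\Phi_t)\big]\le\varepsilon\,d\,t\qquad\text{for all }t\ge T_0.\tag{2}$$

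*Consequently, for all $T\ge T_0$ and all $N\ge1$,*

$$0\le\sum_{j<N}\mathbb E\log\|\wedge^q\Phi_{jT,(j+1)T}\|-\mathbb E\log\operatorname{vol}_V(\Phi_{NT})\le\varepsilon\,d\,NT.\tag{3}$$

No stationarity or mixing is assumed, and $V$ may be chosen adversarially from the data. Some property of the design is needed: for orthonormal samples the coordinate subspaces are invariant, and (2) can fail.

**Corollary 3.2** (The two limits commute). *For $d\ge d_0$, $T\ge T_0$, every ergodic stationary law and every $q$,*

$$0\le\frac1{Td}\,\mathbb E\log\|\wedge^q\Phi_T\|-\frac1d\sum_{k\le q}(\lambda_k+\rho)\le\varepsilon .$$

To identify the limit, let $\beta_i(t)=\sum_{t_m\le t,\,i_m=i}b_m$ be the curvature accumulated by sample $i$. The *curvature law* is $\mu_d=n^{-1}\sum_i\delta_{\beta_i}$. Paths are recorded at dyadic times and carry the product topology. Since $|\beta_i|\le\bar bN_i$, where $\bar b=\eta\sup|f'|$, the random measures $\mu_d$ form a tight sequence.

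**Definition 3.3** (Free cocycle). Given a law $\mu$ on paths, let $\Gamma(g)$, for bounded real $g$, be the self-adjoint free Poisson family with mixed moments

$$\tau\big(\Gamma(g_1)\cdots\Gamma(g_r)\big)=\sum_{\pi\text{ noncrossing}}\ \prod_{S\in\pi}\Big(\phi\int\prod_{j\in S}g_j\,d\mu\Big).\tag{4}$$

For $T\in\mathbb N$ and $h=2^{-j}$, let $g_k$ be $\beta(kh)-\beta((k-1)h)$ clipped to $[-\bar b,\bar b]$. Let $\nu_T^{h,\mu}$ be the singular-value distribution of

$$\big(1-\Gamma(g_{T/h})\big)\cdots\big(1-\Gamma(g_1)\big),$$

and let $\nu_T^\mu=\lim_{h\to0}\nu_T^{h,\mu}$. Remove from $\nu_T^\mu$ the mass $1-s_*$ at $1$ that comes from $\ker X$. Let $\varsigma_T^\mu:(0,s_*)\to[0,\infty)$ be the decreasing rearrangement of what remains.

**Theorem 3.4** (Lyapunov spectrum and stochastic edge). *Take any sequence of data sets with $X\in\Omega_d$ and of ergodic stationary laws along which $\mu_d$ converges in distribution to a possibly random $\mu$. Then $\nu_T^\mu$ exists almost surely, and for every $s\in[0,s_*]$,*

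$$\lim_{d\to\infty}\frac1d\sum_{k\le sd}\lambda_k=\Lambda(s):=-\rho s+\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^s\log\varsigma_T^\mu(u)\,du .\tag{5}$$

*The function $\Lambda$ is finite and concave. The measures $d^{-1}\sum_k\delta_{\lambda_k}$ converge weakly to the image of Lebesgue measure on $(0,s_*)$ under $\Lambda'$, and*

$$\frac1d\sum_k(\lambda_k)_+\longrightarrow\max_s\Lambda(s).$$

*In particular, a positive fraction of the exponents stays bounded above zero if and only if $\lambda_+:=\Lambda'(0+)>0$.*

By tightness, every sequence has a subsequence to which the theorem applies. The loss, the labels and the step size enter (5) only through $\mu$.

*Remark 3.5* (Scope). The theorem gives $\liminf\lambda_1\ge\lambda_+$ but does not exclude $o(d)$ outlying exponents. We prove uniqueness of $\mu$, which is a question about the iterates alone, only in the cases listed next. Larger batches and multi-index learners are not treated.

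## 4. Frozen Minima and the Logistic Specialization

**Corollary 4.1** (Frozen curvature). *Suppose that every visit to sample $i$ has the same mark $b^{(i)}$, taken from a fixed compact subset of $\mathbb R\setminus\{0,1\}$, and let $\rho\ge0$. The results of Section 3 remain valid. If the empirical law of the $b^{(i)}$ converges to the law of $b$, the Lyapunov spectrum converges along the full sequence. Here $\mu$ is the law of $bN(\cdot)$, with $N$ an independent Poisson process.*

This covers least squares with $\eta\ne1$, and the cocycle of Chemnitz & Engel (2025) for single-index models whose marks satisfy this condition.

**Theorem 4.2** (Ridge logistic regression). *Let $\ell(\xi;y)=\log(1+e^{-y\xi})$, so that $f'(\xi)=e^\xi/(1+e^\xi)^2$.*

1. *Let $\eta<8$, and draw the labels from a logistic teacher $\theta_\star$ that is independent of $X$, with $|\theta_\star|^2/d$ converging to a constant. For large $d$ the stationary law is unique and $\lambda_1\le-\rho$. The law $\mu_d$ converges in probability to a deterministic $\mu$, and the conclusions of Theorem 3.4 hold in probability along the full sequence.*

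2. *Fix any $\eta>0$, $r>0$ and $s\in(0,1)$, and put $\rho=r\phi$. There is $C=C(\eta,r,s)$ such that for each $\phi\ge2$, with probability tending to one, for all labels and all ergodic stationary laws,*
$$\Big|\frac1{\phi d}\sum_{k\le sd}\lambda_k+rs-\frac12\,\mathbb E\log\big(1-s+s(1-b)^2\big)\Big|\le\frac C{\sqrt\phi}.\tag{6}$$
*Here $b=\eta f'(Z|\theta|/\sqrt d)$, with $\theta$ stationary and $Z$ an independent standard normal.*

3. *In the setting of part 2, let $\eta>12$, $r<r_0(\eta)$ and $\phi>\phi_0(\eta,r)$. There is $c>0$ such that, with probability tending to one, every ergodic stationary law has at least $cd$ exponents larger than $c$.*

Formula (6) has the form of the isotropic law of Newman (1986). Part 3 shows that Theorem 3.4 reaches into a chaotic phase.

## 5. Proof Roadmap and Technical Contributions

Relative to $V$ and $\Phi_TV$, the matrix $\Phi_T$ is block triangular. One diagonal block acts on $V$ and the other on the quotient. Call it an *inversion* if $V$ contains order $d$ directions that grow much more slowly than order $d$ directions of the quotient. The key step is that inversions are unlikely (Proposition D.1). We prove this by counting visits in two ways.

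1. A fixed positive fraction of the early visits act nontrivially on the slow directions (Lemma C.1).
2. Suppose that such a visit, to sample $i$ at time $t$, is deleted. The other samples barely react (Lemma B.2). Since the slow directions were slow with the visit present, $\Phi_{t,T}x_i$ must be nearly zero in the quotient, modulo a subspace of dimension $O(T)$.
3. In the fast directions of the quotient, $t\mapsto\Phi_{t,T}x_i$ has nearly orthogonal increments. It is therefore rarely close to a subspace of that dimension (Lemma C.3).

The Mecke formula (Last & Penrose, 2017) identifies deleting a typical visit with inserting one at a uniform position. This makes the three statements incompatible with an inversion. Appendix D then removes the off-diagonal blocks by a conjugation, Appendix E identifies the limit, and Appendix F proves the results of Section 4.

Step 3 is a form of local nondeterminism in the sense of Berman (1973). Its proof uses a determinant potential as in Lai & Wei (1982) and a kernel-matrix estimate in the manner of El Karoui (2010).

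## Impact Statement

This work is theoretical. Its conclusions concern the model of Section 2 and do not certify the stability of any deployed training procedure.

## References

Akemann, G., Burda, Z., and Kieburg, M. Universal distribution of Lyapunov exponents for products of Ginibre matrices. *J. Phys. A*, 47, 2014.

Anonymous. Beyond the Hessian edge: The stochastic stability cocycle of mini-batch SGD. Manuscript.

Berman, S. M. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 23, 1973.

Chemnitz, D. and Engel, M. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *JMLR*, 26, 2025.

Clark, D. G. Lyapunov spectrum of random neural networks. arXiv:2610.12426, 2026.

El Karoui, N. The spectrum of kernel random matrices. *Ann. Statist.*, 38, 2010.

Engelken, R., Wolf, F., and Abbott, L. F. Lyapunov spectra of chaotic recurrent neural networks. *Phys. Rev. Research*, 5, 2023.

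Fan, Z. and Wang, L. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

Gerbelot, C., Troiani, E., Mignacco, F., Krzakala, F., and Zdeborová, L. Rigorous dynamical mean field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.*, 6, 2024.

Hiai, F. and Petz, D. *The Semicircle Law, Free Random Variables and Entropy*. AMS, 2000.

Isopi, M. and Newman, C. M. The triangle law for Lyapunov exponents of large random matrices. *Comm. Math. Phys.*, 143, 1992.

Kargin, V. Lyapunov exponents of free operators. *J. Funct. Anal.*, 255, 2008.

Lai, T. L. and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10, 1982.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge, 2017.

Mulayoff, R. and Michaeli, T. Exact mean square linear stability analysis for SGD. *COLT*, 2024.

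Newman, C. M. The distribution of Lyapunov exponents: Exact results for random matrices. *Comm. Math. Phys.*, 103, 1986.

Nica, A. and Speicher, R. *Lectures on the Combinatorics of Free Probability*. Cambridge, 2006.

Ruelle, D. Large volume limit of the distribution of characteristic exponents in turbulence. *Comm. Math. Phys.*, 87, 1982.

Sinai, Ya. G. A remark concerning the thermodynamical limit of the Lyapunov spectrum. *Int. J. Bifurcation Chaos*, 6, 1996.

Wang, H. A. and Dai, W. P. Full Lyapunov spectra of random neural networks, Part I: Finite-time and asymptotic theory. arXiv:2610.14922, 2026.

## A. Design Event and A Priori Bounds

### A.1. Conventions

Constants $c,C$ depend only on the model. We ignore the rounding of quantities such as $\varepsilon d$. Write $K=XX^\top$, $\xi_i=x_i^\top\theta$, $Q=|\theta|^2/d$, and $\mathcal A$ for the generator. On $\Omega_d$ we require the conclusion of Lemma B.1 and the following.

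- **(X1)** The nonzero singular values of $X$ lie in $[c,C]$, and $\max_{i,j}|K_{ij}-\delta_{ij}|\le n^{-2/5}$.
- **(X2)** $\sum_{j\in I}K_{ij}^2\ge c$ whenever $i\notin I$ and $|I|\ge n/3$.
- **(X3)** $|1-\eta|x_i|^2f'(0)|\ge n^{-3}$ for all $i$ and each of the finitely many $f$.

(X1) is standard. (X2) holds with probability tending to one because, given $x_i$, the $K_{ij}$ are independent Gaussians. So does (X3), because $|x_i|^2$ has density $O(\sqrt d)$.

We also use two countable families of events whose probabilities tend to one: Lemma A.5 for sets of samples selected by the clocks, and the uniform moment convergence in Appendix E. They involve neither the labels nor $(\theta_0,V)$. By Fubini's theorem and a diagonal argument, we shrink $\Omega_d$ so that each has conditional probability tending to one uniformly on $\Omega_d$.

"With high probability" (w.h.p.) and $o(1)$ refer to $d\to\infty$, uniformly in $X\in\Omega_d$, the labels, $V$ and the regular initial law. Regularity is preserved in time, so every estimate applies to every time window.

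Two elementary facts will be used for orthogonal projections $P$ in $\mathcal E$.

- **(P1)** If $\operatorname{rank}P\ge\varepsilon d$, then at least $c\varepsilon n$ samples have $|Px_i|^2\ge c\varepsilon$. Indeed, these numbers are at most $2$ and sum to at least $c\varepsilon d$.
- **(P2)** If $M$ has at most $k$ singular values below $u$, then $MPM^\top\succeq u^2P'$ for a projection $P'$ of rank at least $\operatorname{rank}P-k$.

### A.2. The Iterates and Their Marks

**Lemma A.1.** *For large $R$ there is $C_0$ such that, for large $d$, regularity is preserved by (1). Stationary laws exist and are regular.*

*Proof.* We have $\mathcal AQ\le-2\rho Q+C\sqrt Q+C$, which is at most $-\rho Q$ for $Q\ge R$. The squares of the $n$ possible jumps of $Q$ sum to at most $C(1+Q)/d$. Hence $\psi=(Q-R)_+^2$ satisfies $\mathcal A\psi\le-2\rho(\psi-C_0/d)$. This gives preservation, and existence follows by the Krylov–Bogolyubov argument. For a stationary law, apply the resulting bound to $\min(\psi,M)$, and let $t\to\infty$ and then $M\to\infty$. ∎

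**Lemma A.2** (Nondegenerate marks). *Consider the visits in $[0,1]$, with $d$ large.*

*(a) For each $\delta>0$ there is $u>0$ such that $\mathbb E\#\{m:|b_m|\le u\}\le\delta n$.*

*(b) For all $u>0$, $\ \mathbb E\#\{m:|1-b_m|x_{i_m}|^2|\le u\}\le Cnu^c$.*

*Proof.* Each expected count is a total expected occupation time. We first show that, for any intervals $I_i$ of length $l\ge n^{-1/3}$,

$$\sum_i\mathbb E\int_0^1\mathbf 1\{\xi_i(t)\in I_i\}\,dt\le Cnl.\tag{7}$$

Choose a convex $\chi_i$ with $|\chi_i'|\le3l$ whose second derivative is the indicator of the $l$-neighbourhood of $I_i$. A visit to $j\ne i$ moves $\xi_i$ by $-\eta K_{ij}f_j(\xi_j)$, which is at most $l$ in size. Thus

$$\mathcal A\chi_i(\xi_i)\ge-3l\,|\mathcal A\xi_i|+\frac{\eta^2}2\mathbf 1\{\xi_i\in I_i\}\sum_{j\ne i}K_{ij}^2f_j(\xi_j)^2.$$

If $Q\le R+1$, then half of the samples have $|\xi_j|\le C$, so the last sum is at least $c$ by (X2). Moreover $\sum_i(|\xi_i|+|\mathcal A\xi_i|)\le Cn(1+\sqrt Q)$ and $\mathbb P(Q>R+1)\le C_0/d$. Dynkin's formula gives (7).

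By analyticity, within a fixed compact interval every set $\{|f'-z|\le u\}$ is covered by $C$ intervals of length $Cu^c$, uniformly in $z$. At most $CnQ/M^2$ samples have $|\xi_i|>M$. Together with (7), this proves (a).

In (b) we may assume $u\le1/2$. Since $f'$ vanishes at infinity, the condition confines $\xi_i$ to a fixed compact interval. So (7) gives the bound $Cn\max(u^c,n^{-1/3})$, where we take $c\le1$. If $u\le n^{-4}$, then (X3) also forces $|\xi_i|\ge cn^{-3}$. Between visits $\dot\xi_i=-\rho\xi_i$, so each gap between visits contributes time at most $Cn^3u^c$ for each $i$. This gives the bound $Cn\cdot n^4u^c$. Use the first bound when $u^c\ge n^{-6}$ and the second otherwise, and decrease $c$. ∎

In particular, $\Phi_t$ is almost surely invertible.

### A.3. Norms of the Cocycle

For the visits in $[0,T]$, define

$$u_m=\Phi_{t_m-}^\top x_{i_m},\qquad w_m=\Phi_{t_m,T}x_{i_m},\qquad \mathsf G_{ml}=\mathbf 1\{l<m\}\,x_{i_m}^\top\Phi_{t_l,t_m-}x_{i_l}.$$

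Let $U$ and $W$ have columns $u_m$ and $w_m$.

**Lemma A.3** (Upper bounds). *We have $\mathbb E(\|\Phi_T\|_F^2+\|W\|_F^2)\le2de^{CT}$. For fixed $T$, w.h.p. the operator norms of $\Phi_T,U,W,\mathsf G$ are at most $n^{0.01}$.*

*Proof.* Let $M_t$ consist of $\Phi_t$ and the columns $\Phi_{t_m,t}x_{i_m}$ for $t_m\le t$. Put $S=M_tM_t^\top$. A visit with vector $x$ replaces $S$ by

$$S-b(xx^\top S+Sxx^\top)+(1+b^2x^\top Sx)\,xx^\top .$$

The change in $\operatorname{tr}S^p$ is a bounded combination of products of factors $x^\top S^kx$ of total degree at most $p$. By Jensen's inequality it is at most $C_p(1+x^\top S^px)$. Hence $\mathcal A\operatorname{tr}S^p\le C_p(d+\operatorname{tr}S^p)$.

The case $p=1$ is the first claim. The case $p=200$ and the maximal inequality give $\sup_{t\le T}\|S\|\le\bar n:=n^{0.01}$ w.h.p. This bounds $\Phi_T$ and $W$.

The rows of $[U^\top,\mathsf G]$ are $x_{i_m}^\top M_{t_m-}$, padded with zeros. Let $H_t$ be the sum of their outer products up to time $t$, divided by $2\bar n$. Stop if $\|S\|>\bar n$ or if there are more than $2nT$ visits. The possible jumps $Z_i$ of $H$ satisfy $0\preceq Z_i\preceq I$ and $\sum_iZ_i\preceq CI$. The Golden–Thompson inequality and $e^{Z_i}\preceq I+2Z_i$ give $\mathbb E\operatorname{tr}e^{H_T}\le C_Tn$. So $\|H_T\|\le2\log n$ w.h.p., which bounds $U$ and $\mathsf G$. ∎

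**Lemma A.4** (Small singular values). *There is a bounded function $\omega$ with $\omega(a)\to0$ as $a\to\infty$ such that, for $a\ge1$ and $t\ge0$,*

$$\mathbb E\log\det\big(I+e^{-2a(1+t)}(\Phi_t\Phi_t^\top)^{-1}\big)\le\omega(a)(1+t)\,d.$$

*Proof.* Put $z=e^{-a(1+t)}$ and $H=z^2(z^2+\Phi_t\Phi_t^\top)^{-1}\preceq I$. The log-determinant starts below $de^{-2a}$, and between visits it decreases at rate $2a\operatorname{tr}H$.

At a visit write $J^{-2}=I+\gamma\hat x\hat x^\top$, where $\hat x=x/|x|$ and $1+\gamma=(1-b|x|^2)^{-2}$. The jump equals

$$\log(1+\gamma\,\hat x^\top H\hat x)\le ca\,\hat x^\top H\hat x+\mathbf 1\{\gamma>ca\}\log(1+\gamma).$$

For small $c$, the drift absorbs the compensator of the first term, by (X1). By Lemma A.2(b), the expected contribution of the second term per unit time, divided by $d$, is bounded and tends to zero as $a\to\infty$. ∎

### A.4. Quadratic Forms

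**Lemma A.5.** *Let $g_1,\dots,g_{n'}$ be independent $\mathcal N(0,I_k/d)$, with $k\le d$ and $n'\le n$. With probability $1-o(1)$, for all $k\times k$ matrices $B$,*

$$\sum_i\big(g_i^\top Bg_i-\operatorname{tr}B/d\big)^2\le\big(k^2/d^2+o(1)\big)\|B\|_F^2.$$

*Proof.* We bound the norm of the Gram matrix of the centred matrices $Z_i=g_ig_i^\top-I/d$. Its diagonal entries are at most $|g_i|^4+k/d^2\le k^2/d^2+o(1)$.

Let $O$ be its off-diagonal part. On symmetric matrices, $Z_i$ has covariance $2d^{-2}\,\mathrm{Id}$. So the cycles with four distinct indices contribute at most $n^4d^2(2/d^2)^4$ to $\mathbb E\operatorname{tr}O^4$. The other cycles contribute at most $2n^3\,\mathbb E\langle Z_1,Z_2\rangle^4=O(n^3d^{-4})$. Thus $\|O\|\to0$ in probability. ∎

## B. Response to One Additional Visit

A *history* is any sequence $(i_m,b_m)$ with $|b_m|\le\bar b$ in which each sample occurs at most $\log n$ times. For fixed $T$, the actual visits form a history w.h.p. Put $\mathsf K_{ml}=\mathbf 1\{l<m\}K_{i_mi_l}$ and $\mathsf B=\operatorname{diag}(b_m)$. Expanding the product gives

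$$\mathsf G=(I+\mathsf K\mathsf B)^{-1}\mathsf K.$$

Call sample $i$ *exceptional* if $|\mathsf G_{ml}|>n^{-0.1}$ for some $l,m$ with $i_l=i\ne i_m$.

**Lemma B.1** (Incoherence for all histories). *With probability $1-o(1)$ over $X$, every history with $\|\mathsf G\|\le n^{0.01}$ has at most $n^{0.6}$ exceptional samples.*

*Proof.* Put $k=n^{0.3}$. Fix a history, $k$ pairs $(m_r,l_r)$ involving $2k$ distinct samples, and signs. Let $F(X)=\sum_r\pm\mathsf G_{m_rl_r}$. For two designs,

$$\mathsf G-\tilde{\mathsf G}=(I-\mathsf G\mathsf B)(\mathsf K-\tilde{\mathsf K})(I-\mathsf B\tilde{\mathsf G}).$$

On the set $\{\|X\|\le C,\ \|\mathsf G\|\le2n^{0.01}\}$, the function $F$ is therefore Lipschitz in Frobenius norm with constant $C\sqrt k\,n^{0.02}\log n$.

Negating the rows $x_{i_{m_r}}$ preserves this set and the Gaussian measure, and it negates $F$. So the parts of the set where $F\ge kn^{-0.1}/2$ and where $F\le-kn^{-0.1}/2$ have equal measure. Their distance is at least $c\sqrt k\,n^{-0.12}/\log n$. By Gaussian concentration, each has measure at most $\exp(-cn^{1.06}/\log^2n)$.

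There are at most $\exp(Cn\log^2n)$ choices of pairs, signs and histories with marks in $n^{-1}\mathbb Z$. If $\|\mathsf G\|\le n^{0.01}$, rounding the marks changes $\mathsf G$ by at most $2n^{-0.98}$ in norm. A union bound shows that, with probability $1-o(1)$, no such history has $k$ entries larger than $n^{-0.1}$ that involve $2k$ distinct samples.

Take a maximal family of large entries on disjoint pairs of distinct samples. It involves fewer than $2k$ samples. Every other exceptional sample has a large entry in one of their at most $2k\log n$ rows. Each row has at most $n^{0.22}$ large entries, and the bound follows. ∎

Fix $L\le T$. Let $\mathcal N'$ be the Poisson configuration of visits on $[0,T]$. Let $\mathcal N$ be obtained by adding a visit $m_0$ at an independent uniform point $(i,t)\in[n]\times[0,L]$. Primes refer to the dynamics driven by $\mathcal N'$. The Mecke formula states that, for $F\ge0$,

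$$\mathbb E\sum_{m:\,t_m\le L}F(\mathcal N',m)=nL\;\mathbb E\,F(\mathcal N,m_0).\tag{8}$$

In particular, the law of $\mathcal N$ has an $L^2$-bounded density with respect to that of $\mathcal N'$. Events that hold w.h.p. for $\mathcal N'$ thus hold w.h.p. for $\mathcal N$.

**Lemma B.2** (One-visit response). *W.h.p., $\|\Phi_T-\Phi'_T\|_F\le n^{0.04}$ and*

$$\Phi_T-\Phi_T'=-b_{m_0}\,\Phi'_{t,T}x_i\,u_{m_0}^\top+Z+\mathrm{Err},\qquad\|\mathrm{Err}\|\le n^{-0.02},\tag{9}$$

*where the range of $Z$ lies in $\mathcal H_i=\operatorname{span}\{\Phi'_{s,T}x_i:\ \mathcal N'\text{ visits }i\text{ at time }s\}$.*

*Proof.* By (8) and Lemmas A.3 and B.1, w.h.p. $i$ is not exceptional for $\mathcal N$. Index visits by $\mathcal N$. In this proof, write $\xi_m,\xi'_m$ for the two values of $x_{i_m}^\top\theta_{t_m-}$, and put

$$\Delta_m=e^{\rho t_m}(\xi_m'-\xi_m),\qquad g_m=\eta e^{\rho t_m}\big(\mathbf 1\{m\ne m_0\}f_{i_m}(\xi'_m)-f_{i_m}(\xi_m)\big).$$

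Solving (1) gives $\Delta=-\mathsf Kg$. With $e=g-\mathsf B\Delta$, this becomes $\Delta=-\mathsf Ge$.

At time $t$ we have $|\theta-\theta'|\le C$. Afterwards $\mathcal A|\theta-\theta'|^2\le C|\theta-\theta'|^2$, because $f$ is Lipschitz. Hence $\mathbb E\|\Delta\|_2^2\le C_T$, and $\|\Delta\|_2\le\log n$ w.h.p.

Split $e=e^0+e^1$, where $e^0$ is supported on the visits to $i$ and $e^1$ on the others. Then $\|e^0\|_1\le n^{0.01}$, and $|e^1_m|\le C\Delta_m^2$ by Taylor's theorem. The vector $\Delta^0=-\mathsf Ge^0$ satisfies $\|\Delta^0\|_2\le n^{0.02}$, and $|\Delta^0_m|\le n^{-0.09}$ whenever $i_m\ne i$. Since $\mathsf G$ is strictly lower triangular, $\Delta^1=-\mathsf Ge^1$ obeys

$$\|\Delta^1_{\le m}\|_2\le Cn^{0.01}\big(n^{-0.07}+\|\Delta^1_{<m}\|_2^2\big).$$

By induction $\|\Delta^1\|_2\le n^{-0.05}$. So $|b_m-b'_m|\le Cn^{-0.05}$ whenever $i_m\ne i$.

Set $b'_{m_0}=0$ and telescope:

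$$\Phi_T-\Phi'_T=-\sum_m(b_m-b'_m)\,\Phi'_{t_m,T}x_{i_m}u_m^\top .$$

The visits to $i$ give the first two terms of (9). By Lemma A.3, the others have total operator norm at most $Cn^{-0.03}$. The Frobenius bound follows from $\|b-b'\|_2\le C\log n$ and Lemma A.3, which also applies to $\Phi'_{t,T}$. ∎

## C. Forward and Backward Nondegeneracy

In this appendix, constants $c_*,C_*$ may depend on $\varepsilon,\delta,L$, but not on $T$ or $d$.

### C.1. Many Visits Act on Every Large Subspace

**Lemma C.1.** *For each $\varepsilon>0$ there are $L_0\in\mathbb N$ and $c_\varepsilon\in(0,1)$ with the following property. For every multiple $L$ of $L_0$ and every $\delta>0$ there is $\kappa>0$ such that, with probability at least $1-\delta-o(1)$, every projection $P_0$ in $\mathcal E$ of rank at least $\varepsilon d$ satisfies*

$$\#\{m:\ t_m\le L,\ |b_m|\,|P_0u_m|\ge\kappa\}\ge c_\varepsilon Ln.$$

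*Proof.* Choose $L_0$ with $\phi e^{-L_0}<\varepsilon/8$, and cut $[0,L]$ into windows $(t_0,t_0+L_0]$. By Lemmas A.2(a) and A.4 and Markov's inequality, the following hold for all windows with the stated probability.

- The window has at most $2nL_0$ visits, and $\sum K_{i_li_m}^2\le C_*d$ over pairs of them.
- All but $\varepsilon d/4$ samples have a visit in the window with $|b_m|\ge c_*$.
- $\Phi_{t_0}$ has at most $\varepsilon d/4$ singular values below $c_*$.

Fix a window. By (P2), $\Phi_{t_0}P_0\Phi_{t_0}^\top\succeq c_*^2P$ with $\operatorname{rank}P\ge3\varepsilon d/4$. Put $v_m=b_mP\Phi_{t_0,t_m-}^\top x_{i_m}$, so that $|b_m||P_0u_m|\ge c_*|v_m|$. For $b_m\ne0$, expanding the product gives

$$Px_{i_m}=v_m/b_m+\sum_{l<m}K_{i_li_m}v_l,$$

where the sum is over the window.

Select one visit with $|b_m|\ge c_*$ for each sample that has one. By (X1), the matrix of the selected columns $Px_{i_m}$ has at least $\varepsilon d/2$ singular values above $c$. It equals $[v_m]M$ for a matrix $M$ with $\|M\|_F^2\le C_*d$.

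Suppose that fewer than $\varepsilon d/4$ of the $v_m$ have norm at least $\kappa'$. Then $[v_m]M$ is a matrix of rank below $\varepsilon d/4$ plus a matrix of nuclear norm at most $C_*\kappa'd$. This is impossible for small $\kappa'$. Summing over the $L/L_0$ windows proves the lemma. ∎

### C.2. Visits in Any Long Time Set Nearly Span

**Lemma C.2.** *For each $\varepsilon>0$ there is $L_1$ such that, for all $L,\delta>0$, there is $\kappa>0$ with the following property. Fix any finite family of Borel sets $\mathcal T\subset[0,L]$, each of measure at least $L_1$. With probability at least $1-\delta-o(1)$, each matrix*

$$S_{\mathcal T}=\sum_{t_m\in\mathcal T}\Phi_{t_m,L}x_{i_m}x_{i_m}^\top\Phi_{t_m,L}^\top$$

*has fewer than $\varepsilon d$ eigenvalues in $[0,\kappa]$.*

*Proof.* By Lemmas A.3 and A.4, the following hold with probability at least $1-\delta$.

- $\|\Phi_L\|_F^2+\operatorname{tr}S_{[0,L]}\le C_*d$ and $|\det\Phi_L|\ge e^{-C_*d}$.
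- For all $t\le L$ outside a set of measure at most one, $\Phi_{t,L}$ has at most $\varepsilon d/4$ singular values below $c_*$.

Work on this event, fix $\mathcal T$, and set

$$S_t=\kappa\Phi_t\Phi_t^\top+\sum_{t_m\in\mathcal T,\ t_m\le t}\Phi_{t_m,t}x_{i_m}x_{i_m}^\top\Phi_{t_m,t}^\top .$$

The ratio $\det S_t/\det(\kappa\Phi_t\Phi_t^\top)$ starts at one. For small $\kappa$ it ends below $(C_*/\kappa)^d\le\kappa^{-2d}$. It changes only at visits in $\mathcal T$, where it is multiplied by

$$1+(1-b|x|^2)^{-2}x^\top S_{t-}^{-1}x\ge1+c\,x^\top S_{t-}^{-1}x.$$

Hence the predictable set $\mathcal S=\{(i,t):t\in\mathcal T,\ c\,x_i^\top S_{t-}^{-1}x_i\ge\kappa^{-1/2}\}$ contains at most $4d$ visits. The number of visits in $\mathcal S$ minus the measure of $\mathcal S$ has mean zero and variance at most $nL$. So $\mathcal S$ has measure at most $5d$, outside a further event of probability $o(1)$.

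Suppose that $S_{\mathcal T}$ has $\varepsilon d$ eigenvalues in $[0,\kappa]$. Then $S_L$ has $3\varepsilon d/4$ eigenvalues below $C_*\kappa$. Since $S_L\succeq\Phi_{t,L}S_t\Phi_{t,L}^\top$, the matrix $S_t$ has $\varepsilon d/2$ eigenvalues below $C_*\kappa$, for all $t$ outside the exceptional time set. By (P1), for small $\kappa$ the measure of $\mathcal S$ is at least $c\varepsilon n(L_1-1)$. Here $c$ depends only on the model, so taking $L_1=1+C/\varepsilon$ gives a contradiction. ∎

### C.3. Local Nondeterminism

**Lemma C.3.** *For each $\varepsilon>0$ there is $L_1$ such that, for all $L\in\mathbb N$, all $\delta>0$ and all sufficiently large integers $T$, the following holds with probability at least $1-\delta-o(1)$. For every matrix $\Pi$ on $\mathcal E$ and all subspaces $H_i$ of dimension at most $2T$, the set*

$$\big\{(i,t)\in[n]\times[0,L]:\ \operatorname{dist}(\Pi\Phi_{t,T}x_i,H_i)<T^{-9}\sigma_{\varepsilon d}(\Pi\Phi_T)\big\}$$

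*has measure at most $(L_1+1)n$.*

*Proof.* Take $L_1$ from Lemma C.2 with parameter $\varepsilon/8$. Divide $[0,L]$ into *cells* of length $h=T^{-14}$, and group them into *blocks* of $2T^2$ cells. We discard an incomplete last block, at a cost of at most $2T^{-12}n$.

**Step 1: the good event.** With the stated probability, the following hold.

(i) $\|\Phi_L\|_F^2+\operatorname{tr}S_{[0,L]}\le C_*d$, and at most $\varepsilon d/8$ visits in $[0,L]$ have $|b_m|<c_*$.

(ii) Lemma C.2 holds for every union of cells of measure at least $L_1$.

(iii) Each cell has at most $2hn$ visits. For any two cells, possibly equal, $\sum_{m\ne l}K_{i_mi_l}^2\le Ch^2n$, where $m$ ranges over the first and $l$ over the second.

(iv) For each block, Lemma A.5 holds for the projections of the samples not visited in the block onto the span of those visited.

Item (iii) follows from Chebyshev's inequality. The double sum has mean $h^2\|K\|_F^2$, and its variance is $O(n)$ because $(K_{ij}^2)$ has bounded row sums. Item (iv) uses that the clocks are independent of $X$.

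**Step 2: reduction to a projection.** Let $\sigma=\sigma_{\varepsilon d}(\Pi\Phi_T)$, which we may assume positive. By (i), $\Pi\Phi_{L,T}$ has $3\varepsilon d/4$ singular values above $c_*\sigma$. Intersect the corresponding right singular space with the spectral subspace on which $S_{[0,L]}\preceq C_*$. The latter has codimension at most $\varepsilon d/4$. Let $P$ project onto the intersection.

Then $\operatorname{rank}P\ge\varepsilon d/2$, and $P=M\Pi\Phi_{L,T}$ for some $M$ with $\|M\|\le C_*/\sigma$. Put

$$z_i(t)=P\Phi_{t,L}x_i,\qquad v_m=b_mP\Phi_{t_m,L}x_{i_m}.$$

The matrix $[v_m]$ has norm at most $C_*$. For large $T$, it suffices to bound the measure of the *close* pairs $(i,t)$, namely those with $\operatorname{dist}(z_i(t),MH_i)<T^{-8}$.

**Step 3: active times.** By (i) and (ii), every union of cells of measure at least $L_1$ carries $\sum|v_m|^2\ge c_*d$. After decreasing $c_*$, the cells carrying less than $c_*hd$ therefore have total length below $L_1$. Call $t$ *active* if the next cell carries at least $c_*hd$. The inactive times have measure at most $L_1+h$.

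**Step 4: nearly orthogonal increments.** Fix a block and an offset in $[0,2h)$. Let $s_1<\dots<s_{T^2}$ be the resulting grid of spacing $2h$ in the block. Then

$$z_i(s_{k+1})-z_i(s_k)=B_kx_i,\qquad B_k=\sum_{s_k<t_m\le s_{k+1}}v_mx_{i_m}^\top .$$

Each of these intervals meets at most three cells. By (iii), the matrix with rows $x_{i_m}$, for $m$ in one interval, has Schatten $4$-norm at most $(Chn)^{1/4}$. Thus $\|B_k^\top B_l\|_F^2\le C_*hn$. The Cauchy–Schwarz inequality and (iii) also give

$$\frac1d\operatorname{tr}B_k^\top B_l=\frac1d\sum_{m,m'}(v_m^\top v_{m'})K_{i_mi_{m'}}=\delta_{kl}\,e_k+O(C_*h^{3/2}).$$

Here $e_k=d^{-1}\sum_m|v_m|^2|x_{i_m}|^2\ge0$, and $e_k\ge c_*h$ when $s_k$ is active.

At most $4T^2hn$ samples are visited in the block. Summing over the others, (iv) gives

$$\sum_i\sum_{k,l}\Big(x_i^\top B_k^\top B_lx_i-\frac1d\operatorname{tr}B_k^\top B_l\Big)^2\le T^4\cdot C(T^2h)^2\cdot C_*hn\le C_*T^{-6}h^2n.$$

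So for large $T$ and all but $C_*n/T$ samples,

$$\big(x_i^\top B_k^\top B_lx_i\big)_{k,l}\succeq\operatorname{diag}(e_k)-2hT^{-5/2}I.\tag{10}$$

**Step 5: counting close points.** Suppose that a sample satisfying (10) has $2T+2$ grid points that are active and close. Form the $2T+1$ differences of $z_i$ between consecutive such points. They are sums over disjoint sets of at most $T^2$ increments, and each begins with an active increment. By (10), every linear combination of them with a unit coefficient vector has squared norm at least

$$c_*h-2hT^{-1/2}\ge c_*T^{-14}/2.$$

Since $\dim MH_i\le2T$, one such combination is orthogonal to $MH_i$. Its squared norm is at most $4(2T+1)T^{-16}$. This is a contradiction for large $T$.

Hence, for each block and offset, the active close pairs form a fraction at most $C_*/T$ of all pairs on the grid. Integrating over the offset and adding the inactive times bounds the total measure by $(L_1+h+C_*/T)n\le(L_1+1)n$. ∎

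## D. Proof of the Volume-Growth Law

### D.1. Inversions Are Unlikely

In orthonormal bases adapted to $V$ and $\Phi_TV$, write

$$\Phi_T=\begin{pmatrix}A&F\\0&D\end{pmatrix}.\tag{11}$$

There is an *inversion at level $z$* if $A$ has at least $\varepsilon d$ singular values $\le z$ and $D$ has at least $\varepsilon d$ singular values $\ge T^{10}z$.

**Proposition D.1.** *For each $\varepsilon>0$, all sufficiently large integers $T$ and every fixed $z_0>0$, the probability $p$ of an inversion at some level $z\ge z_0$ is at most $\varepsilon+o(1)$.*

*Proof.* Take $L_0,c_\varepsilon$ from Lemma C.1, and $L_1$ from Lemma C.3 with parameter $\varepsilon/2$. Set $\delta=\varepsilon c_\varepsilon/10$. Choose a multiple $L\ge(L_1+2)/\delta$ of $L_0$, and take $\kappa$ from Lemma C.1.

Call a visit $m$ in $[0,L]$ *effective* if there are an inversion level $z\ge z_0$ and a unit vector $v\in V$ with

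$$|\Phi_Tv|\le z,\qquad|b_m\,u_m^\top v|\ge\kappa .$$

Apply Lemma C.1 to the right singular space of $A$ for the singular values at most $z$. This gives

$$\mathbb E\#\{\text{effective visits}\}\ge(p-\delta-o(1))\,c_\varepsilon Ln.\tag{12}$$

By (8), the left side is $nL$ times the probability that the added visit $m_0=(i,t)$ is effective in $\mathcal N$. Suppose that it is, with witnesses $z$ and $v$, and that the conclusions of Lemmas A.3 and B.2 hold. Let $P_V$ project onto $V$, and define

$$\Pi=z_0\big(z_0^2+\Phi_TP_V\Phi_T^\top\big)^{-1/2}.$$

Define $\Pi'$ in the same way from $\mathcal N'$. Both are contractions, and $|\Pi'\Phi'_Tv|\le z_0$. Apply (9) to $v$ and multiply by $\Pi'$. This yields

$$\kappa\operatorname{dist}\big(\Pi'\Phi'_{t,T}x_i,\ \Pi'\mathcal H_i\big)\le z+z_0+o(1)\le3z.\tag{13}$$

Next, $\Pi^2$ dominates the projection onto $(\Phi_TV)^\perp$. Therefore $\sigma_{\varepsilon d}(\Pi\Phi_T)\ge\sigma_{\varepsilon d}(D)\ge T^{10}z$.

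The matrix $\Pi$ is a block of a $z_0^{-1}$-Lipschitz function of the symmetric dilation of $\Phi_TP_V$. Hence $\|\Pi-\Pi'\|_F\le Cn^{0.04}/z_0$, and $\|\Pi\Phi_T-\Pi'\Phi'_T\|_F=o(\sqrt d)$. By Weyl's inequality, $\sigma_{\varepsilon d/2}(\Pi'\Phi'_T)\ge T^{10}z/2$. For $T>6/\kappa$, (13) now implies

$$\operatorname{dist}\big(\Pi'\Phi'_{t,T}x_i,\ \Pi'\mathcal H_i\big)<T^{-9}\sigma_{\varepsilon d/2}(\Pi'\Phi'_T).$$

This condition involves only $\mathcal N'$, the initial data and the independent uniform point $(i,t)$. Moreover, $\dim\mathcal H_i>2T$ has probability at most $e^{-cT}\le1/L$. By Lemma C.3, the condition has probability at most $(L_1+2)/L+\delta+o(1)\le2\delta+o(1)$.

Comparing with (12) gives $p\le\delta+2\delta/c_\varepsilon+o(1)\le\varepsilon+o(1)$. ∎

### D.2. Proof of Theorem 3.1 and Corollary 3.2

Fix a large $a$, a small $\varepsilon'$, and an integer $T$ for which Proposition D.1 holds with parameter $\varepsilon'$. Put $z_0=e^{-a(1+T)}$, so that $\log z_0^{-2}\le4aT$.

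Choose orthonormal bases adapted to the subspaces $V_j=\Phi_{jT}V$. Each window matrix $M=\Phi_{jT,(j+1)T}$ then has the form (11). Proposition D.1 applies to it, because $(\theta_{jT},V_j)$ is independent of the later clocks.

Conjugate all windows by $\operatorname{diag}(I,z_0^2I)$. This replaces $F$ by $z_0^2F$; call the result $\tilde M$. It changes $\log\|\wedge^q\Phi_{NT}\|$ by at most $4aTd$, whatever $N$ is.

For any $z>0$,

$$\log\|\wedge^q\tilde M\|\le q\log z+\tfrac12\log\det\big(I+\tilde M^\top\tilde M/z^2\big).$$

We use $\tilde M^\top\tilde M\preceq2\operatorname{diag}(A^\top A,\ D^\top D+z_0^4F^\top F)$ and $\frac12\log(1+2x^2)\le1+\log_+x$. For $z\ge z_0$ these give

$$\log\|\wedge^q\tilde M\|-\log|\det A|\le\sum_k\log_+\frac z{\sigma_k(A)}+\sum_k\log_+\frac{\sigma_k(D)}z+d+z_0^2\|M\|_F^2.\tag{14}$$

Let $z$ be the $\varepsilon'd$-th smallest singular value of $A$, or $\infty$ if $q<\varepsilon'd$, clipped to $[z_0,1/z_0]$. We bound the terms of (14).

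- The first sum is at most $4aT\varepsilon'd+\sum_k\log_+(z_0/\sigma_k(A))$. By interlacing and Lemma A.4, the last term has mean at most $\omega(a)Td$.
- The second sum is always at most $4aTd+z_0^2\|M\|_F^2$. It is at most $z_0^2\|M\|_F^2$ if $z=1/z_0$. If $z<1/z_0$ and there is no inversion, it is at most $10d\log T+4aT\varepsilon'd+z_0^2\|M\|_F^2$.
- For large $a$, Lemma A.3 gives $z_0^2\,\mathbb E\|M\|_F^2\le2d$.

For large $d$, an inversion has probability at most $2\varepsilon'$. So the mean of (14) is at most

$$d\,\big(5+10\log T+\omega(a)T+16a\varepsilon'T\big).$$

Choose $a$, then $\varepsilon'$, then $T$, so that this is at most $\varepsilon dT/2$.

The product of the determinants $|\det A|$ over the windows is $\operatorname{vol}_V(\Phi_{NT})$. By submultiplicativity, the expectation in (2) at $t=NT$ is at most $\varepsilon dt/2+4aTd$. A final incomplete window $M$ adds at most $2\,\mathbb E\sum_k|\log\sigma_k(M)|\le CTd$, by Lemmas A.3 and A.4. This proves (2) for $t\ge T_0:=C(1+a)T/\varepsilon$. The threshold $d_0$ depends only on $a,\varepsilon',T$.

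Applying (2) to each window and its incoming subspace gives (3). Finally, $\log\|\wedge^q\Phi_{NT}\|$ lies between $\log\operatorname{vol}_V(\Phi_{NT})$ and the sum of the window terms. In a stationary state, divide (3) by $NTd$ and let $N\to\infty$. This proves Corollary 3.2. ∎

## E. Proof of the Limiting Spectrum Theorem

Here matrices act on $\mathbb R^d$, and $T\in\mathbb N$ is fixed until Step 4.

**Step 1: time discretization.** Let $G_k=\operatorname{diag}(g_k(\beta_i))$ and $\Phi_T^h=\prod_k(I-X^\top G_kX)$. For predictable vectors $a_i$, separating martingale and compensator gives

$$\mathbb E\Big\|\int_0^t\sum_ix_ia_i^\top dN_i\Big\|_F^2\le C_T\,\mathbb E\int_0^t\sum_i|a_i|^2ds,\qquad t\le T.\tag{15}$$

Let $\underline t$ be the start of the cell of length $h$ containing $t$, and let $b_i(t)=\eta f_i'(x_i^\top\theta_{t-})$. The product $\Phi^h$ solves

$$d\Phi^h=-\sum_i\tilde b_i\,x_ix_i^\top\Phi^h_{\underline t}\,dN_i,$$

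where $\tilde b_i$ is the increment of the clipped running sum within the cell. This process is predictable and bounded. It equals $b_i$ unless $i$ has already been visited in the cell, an event of probability at most $h$ that is independent of $\Phi^h_{\underline t}$.

By (15), $\mathbb E\|\Phi_t-\Phi_{\underline t}\|_F^2\le C_Thd$. Another application of (15) and Grönwall's lemma give

$$\mathbb E\|\Phi_T-\Phi_T^h\|_F^2\le C_T\,h\,d.\tag{16}$$

**Step 2: freeness for data-dependent marks.** We use the compound Wishart theorem (Hiai & Petz, 2000; Nica & Speicher, 2006). It states that, for deterministic bounded diagonal matrices $G_k$ whose joint empirical law converges, the expected normalized mixed moments of the $X^\top G_kX$ converge to (4). By compactness, the error relative to (4), evaluated at the empirical law, tends to zero uniformly over such matrices.

On $\{\|X\|\le C\}$, a fixed normalized moment is $O(d^{-1/2})$-Lipschitz in $X$ for the Frobenius norm. It is $O(1)$-Lipschitz in the $G_k$ for the operator norm. On that set, Gaussian concentration bounds the probability of a fixed deviation by $e^{-c'd^2}$. A net of fixed mesh for the $G_k$ has only $e^{O(n)}$ points. So, with probability tending to one, the approximation holds simultaneously for all diagonal $G_k$ bounded by $\bar b$, including those produced by training.

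**Step 3: the finite-horizon limit.** Let $\nu_d$ and $\nu_d^h$ be the singular-value distributions of $\Phi_T$ and $\Phi_T^h$. The moments (4) are continuous in $\mu$. By Step 2, $(\nu_d^h)_h$ converges jointly in distribution to $(\nu_T^{h,\mu})_h$.

By (16) and the Hoffman–Wielandt inequality, $\mathbb EW_2^2(\nu_d,\nu_d^h)\le C_Th$. It follows that $\mathbb EW_2^2(\nu_T^{h,\mu},\nu_T^{h/2,\mu})\le C_Th$. So $\nu_T^\mu$ exists almost surely, and $\nu_d\to\nu_T^\mu$ in distribution.

Lemmas A.3 and A.4 make $|\log\sigma|$ uniformly integrable under $\mathbb E\nu_d$. Truncating the logarithm therefore gives, for $q/d\to s$,

$$\frac1d\,\mathbb E\log\|\wedge^q(\Phi_T|_{\mathcal E})\|\longrightarrow\mathbb E\int_0^s\log\varsigma_T^\mu(u)\,du\in\mathbb R.\tag{17}$$

**Step 4: exchanging the limits.** By Corollary 3.2, the upper and lower limits of $d^{-1}\sum_{k\le sd}(\lambda_k+\rho)$ are both within $\varepsilon$ of $T^{-1}$ times the right side of (17), for every $T\ge T_0(\varepsilon)$. Hence both limits in (5) exist and agree.

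The linearly interpolated partial sums are concave in $s$. Their slopes are bounded above, since $\lambda_1\le C$ by Lemma A.3. Their pointwise convergence implies convergence of their maxima, and of their slopes almost everywhere. This proves the remaining claims of Theorem 3.4. ∎

## F. Proofs of the Specializations

*Proof of Corollary 4.1.* Lemma A.2 is immediate. In Lemma B.2 we have $b'_m=b_m$ for $m\ne m_0$, so (9) holds with $Z=\mathrm{Err}=0$. Beyond these two lemmas, the proofs use only that the marks are bounded and predictable. The law of large numbers gives the convergence of $\mu_d$. ∎

*Proof of Theorem 4.2, part 1.* For large $d$ we have $0\le\eta|x_i|^2f'\le2$, so every update is $1$-Lipschitz. Two solutions with the same clocks thus satisfy $|\theta_t-\theta'_t|\le e^{-\rho t}|\theta_0-\theta'_0|$. This gives uniqueness of the stationary law and $\lambda_1\le-\rho$.

It also shows that, on $[t_0,t_0+T]$, the stationary curvature increments differ from those of the run started at zero by $O(e^{-\rho t_0})$, in mean and on average over samples. So it suffices to prove convergence of the curvature law for $\theta_0=0$ on each fixed horizon.

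Write $Y_i$ as the sign of $x_i^\top\theta_\star$ plus independent logistic noise, and replace the sign by a Lipschitz approximation. Also replace (1) by an Euler scheme of mesh $h$, in which each sample visited in a cell is used once. The function $f$ is affine in the label and $f'$ does not depend on it. By (15) and Grönwall's lemma, the resulting mean errors in $\theta/\sqrt d$ and in the curvature paths can be made arbitrarily small for large $d$.

The approximation consists of finitely many steps $\theta\mapsto e^{-\rho h}\theta+X^\top g(X\theta,X\theta_\star)$. Each $g$ acts row by row, is Lipschitz, and depends on i.i.d. row variables independent of $X$. For such iterations, empirical averages of Lipschitz functions of the fields and row variables converge in probability to deterministic limits (Gerbelot et al., 2024, Theorem 3.2, applied conditionally on the row variables). This proves convergence of $\mu_d$. Theorem 3.4, applied along almost surely convergent subsequences, finishes the proof. ∎

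*Proof of part 2.* Constants now depend only on $\eta,r,s$. Since $-\xi f(\xi)\le1$,

$$\mathcal AQ\le-2r\phi Q+C_\eta\phi .\tag{18}$$

So $R$ can be chosen independently of $\phi\ge2$. In the proof of Lemma A.2(b), the lower bound from (X2) is then uniform in $\phi$, and the drift bound is $C\phi n(1+\sqrt Q)$. That lemma therefore holds with right side $C\phi nu^c$.

Fix $V$ of dimension $q=\lfloor sd\rfloor$. Let $l_i(t)$ be the squared norm of the projection of $x_i$ onto $\Phi_tV$. A visit to $i$ multiplies $\operatorname{vol}_V(\Phi_t)^2$ by $1+(b_i^2|x_i|^2-2b_i)l_i$. Hence

$$\mathbb E\log\operatorname{vol}_V(\Phi_t)=\frac12\int_0^t\sum_i\mathbb E\log\big(1+(b_i^2|x_i|^2-2b_i)\,l_i\big)\,dt'.\tag{19}$$

Lemma A.5 with $k=d$ gives $\sum_i(l_i-q/d)^2\le2d$, simultaneously for all subspaces of dimension $q$. In (19), replace $l_i$ by $s$ and $|x_i|$ by $1$.

- Where $l_i\le(1+s)/2$, the logarithm is Lipschitz. These samples contribute an error of at most $Cd\sqrt\phi$ per unit time.
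- At most $Cd$ samples remain. Each contributes at most $C+2\log_+(1/|1-b_i|x_i|^2|)$. Their expected total per unit time is at most $Cd+\int_0^\infty\min(Cd,\,C\phi ne^{-cv})\,dv\le Cd\log\phi$.

Finally, $g(\xi)=\log(1-s+s(1-\eta f'(\xi))^2)$ is bounded and Lipschitz. Symmetrization, Rademacher contraction and the bounded-differences inequality give, with probability tending to one,

$$\sup_{Q\le R+1}\Big|\frac1n\sum_ig(x_i^\top\theta)-\mathbb Eg(\sqrt Q\,Z)\Big|\le\frac C{\sqrt\phi}.$$

Divide (19) by $\phi dt$, let $t\to\infty$, and apply Theorem 3.1. This gives (6). ∎

*Proof of part 3.* We have $\int f'=1$ and $\int f'^2=1/6$. Both $f'$ and a centred Gaussian density decrease in $|\xi|$. Chebyshev's association inequality under the probability measure $f'(\xi)\,d\xi$ therefore gives $\mathbb Eb^2\ge(\eta/6)\,\mathbb Eb$.

For $s\le1/2$, use $\log(1+x)\ge x-x^2$ on $[-1/2,\infty)$ to obtain

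$$\mathbb E\log\big(1+s(b^2-2b)\big)\ge s\,\big(\eta/6-2-C_\eta s\big)\,\mathbb Eb .$$

Since $\eta>12$, we can fix $s=s(\eta)$ so that the bracket is positive. By (18), $\mathbb EQ\le C_\eta/r$. For $r\le1$, Jensen's inequality then gives

$$\mathbb Eb\ge c\,\mathbb E(1+Q)^{-1/2}\ge c_\eta\sqrt r.$$

Now (6) yields

$$\frac1{\phi d}\sum_{k\le sd}\lambda_k\ge s\,(c_\eta\sqrt r-r)-\frac C{\sqrt\phi}.$$

The right side is positive for small $r$ and large $\phi$. Since $\lambda_1$ is bounded above uniformly in $d$, a positive fraction of the exponents exceeds a positive constant. ∎
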